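# The Exact Complexity of Discriminant Parameter Learning for Belief Net Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belief net classifiers are often trained by choosing, for a given structure, the parameters with the greatest *conditional* likelihood. Greiner and Zhou proved this task NP-hard. This paper replaces that lower bound with completeness results. Deciding whether a given conditional likelihood can be reached is complete for $\exists\mathbb R^\Sigma$, the existential theory of the reals with summation. Approximating the optimal score to a precision given in binary is $\mathrm{NP}^{\mathrm{PP}}$-complete. Distinguishing a sample that can be fit perfectly from one on which no parameters score noticeably better than a coin toss is $\Sigma_2^p$-complete. All three results hold for binary variables with at most two parents each. We then show that the exact task is $\exists\mathbb R$-complete, already for three classes, in two settings where inference is easy: NaïveBayes with missing values, and complete data.

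**Keywords:** (Bayesian) Belief Nets, Discriminant Learning, Computational Complexity, Existential Theory of the Reals

## 1 Introduction

A classifier predicts the label of an instance from whichever of its attributes have been observed. Belief nets suit this purpose, since one net gives a posterior over the labels for every pattern of observations [FGG97]. Once its structure is chosen, the net's parameters must be learned. With complete data, observed frequencies maximize the likelihood [CH92]. A *discriminant* learner instead maximizes the conditional likelihood of the labels given the attributes.

Greiner and Zhou [GZ01, Theorem 1] showed that this second task is NP-hard. Their bound leaves open whether the task is in NP, and hence whether it could be handed to a SAT solver. It also does not say how good a score an efficient learner can guarantee.

This paper gives matching upper and lower bounds. Several problems about belief nets are known to be hard for classes above NP, but those reductions write a computation into *given* probability tables. A learner is given no tables, and each training instance reports on just one variable, the class. We show that a short sample can nevertheless force the tables to carry out a prescribed computation, even when the learner only has to beat a coin toss.

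Section 2 defines the task. Section 3 states the main theorem, which classifies (1) exact optimization, (2) high-precision approximation and (3) weak fitting, and presents the tools behind it. Section 4 treats NaïveBayes and complete data. Section 5 interprets the results and Section 6 compares them with earlier work. All proofs are in the appendix.

## 2 Framework

A *structure* $G$ is a directed acyclic graph whose nodes are finite-valued random variables. One node is the class $C$, which has $k\ge2$ values. The parameters $\Theta$ consist of a CPtable entry $\theta_{r|\mathbf f}$ for each value $r$ of each node and each assignment $\mathbf f$ to that node's parents. They define a joint distribution $P_\Theta$ by the usual product formula.

A labeled instance $\langle\mathbf e,c\rangle$ consists of an assignment $\mathbf e$ to some of the non-class nodes and a label $c$. It is *complete* if $\mathbf e$ assigns all of these nodes. A sample $S$ is a nonempty list of labeled instances, with repetitions written out. The size $N$ of the input $(G,S)$ is its written length plus the number of CPtable entries.

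**Conditional Likelihood:** Define

$$\mathrm{CL}(\Theta)=\prod_{\langle\mathbf e,c\rangle\in S}P_\Theta(c\mid\mathbf e),\qquad \mathrm{LCL}(\Theta)=-\frac{\ln \mathrm{CL}(\Theta)}{|S|},\qquad \mathrm{opt}=\inf_\Theta\mathrm{LCL}(\Theta).$$

Here LCL is the empirical score of [GZ01]. We set $\mathrm{CL}(\Theta)=0$ if some $\mathbf e$ in the sample has probability zero. By continuity, opt is also the infimum over strictly positive parameters. Uniform tables score $\ln k$, so $0\le\mathrm{opt}\le\ln k$. A *perfect fit* is a $\Theta$ with score 0.

**Decision Problems:** Each problem takes $(G,S)$ as input, and all numbers are written in binary.

- EXACT: given a rational $q\in(0,1]$, is there a $\Theta$ with $\mathrm{CL}(\Theta)\ge q$?
- APPROX: given rationals $t$ and $\epsilon\in(0,1]$, distinguish $\mathrm{opt}\le t$ from $\mathrm{opt}\ge t+\epsilon$.
- PERFECT: is there a perfect fit?

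A promise problem such as APPROX belongs to a class if some language in the class separates its two cases. Hardness refers to deterministic polynomial-time many-one reductions.

**Complexity Classes:** A *term* is an expression built from $0$, $1$ and real variables using $+$, $-$ and $\times$. The class $\exists\mathbb R$ consists of the problems that reduce to the satisfiability, over the reals, of a Boolean combination of comparisons between terms. A *$\Sigma$-term* may also use the operator $\sum_{u\in\{0,1\}}$, whose index $u$ can appear as a number in the summand. Allowing $\Sigma$-terms gives the class $\exists\mathbb R^\Sigma$ of [BDLZ24]. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\mathbb R^\Sigma$ and

$$\mathrm{NP}\subseteq\Sigma_2^p\subseteq\mathrm{PH}\subseteq\mathrm{NP}^{\mathrm{PP}}\subseteq\exists\mathbb R^\Sigma\subseteq\mathrm{PSPACE};$$

see [Tod91, BDLZ24].

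## 3 Complexity of the Learning Task

**Theorem 1**

*(a) EXACT is $\exists\mathbb R^\Sigma$-complete. It remains hard under the promise that either $q$ is attained or $\sup_\Theta\mathrm{CL}(\Theta)<q$.*

*(b) APPROX is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*(c) PERFECT is $\Sigma_2^p$-complete. Moreover, for some constant $\alpha>0$, it is $\Sigma_2^p$-complete to distinguish (sufficiently large) inputs that have a perfect fit from those with $\mathrm{opt}\ge\ln2-N^{-\alpha}$.*

*All the lower bounds hold when every node is binary and has at most two parents.* ∎

Scoring a learner's output is itself intractable, so (c) does not automatically constrain learners. Our reduction, however, lets us read a solution directly from the learned tables. A learner may output either rational CPtable entries or rational *softmax* parameters $\beta$, where $\theta_{r|\mathbf f}=e^{\beta_{r|\mathbf f}}/\sum_{r'}e^{\beta_{r'|\mathbf f}}$.

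**Corollary 2** *Suppose a polynomial-time learner achieves a score below $\ln2-N^{-\alpha}$ on every sufficiently large input that has binary nodes, at most two parents per node, and a perfect fit. Then $\mathrm P=\mathrm{NP}$. If such a learner exists with access to a SAT oracle, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.* ∎

The proofs rest on three tools. The first turns conditions on arbitrary events into ordinary labeled instances.

A *formula* is a tree of binary $\wedge$, $\vee$ and $\oplus$ gates with literals at its leaves. A formula can be negated without changing its size. A *specification* consists of a structure $H$, whose nodes are binary and have at most two parents, and a nonempty list of *requirements* "$P(\varphi\mid\mathbf e)=p$". Here $\varphi$ is a formula in the nodes of $H$, $\mathbf e$ is a partial assignment, and $p\in\{\frac12,1\}$. Parameters for $H$ *meet the specification within $\eta$* if every requirement has $P(\mathbf e)>0$ and $|P(\varphi\mid\mathbf e)-p|\le\eta$.

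**Proposition 3** *From a specification one can compute, in polynomial time, an input $(G,S)$, a rational $q\in(0,1]$ and a polynomially bounded integer $\kappa\ge3$ with the following properties. The structure $G$ extends $H$ without giving the nodes of $H$ new parents. Its nodes are binary with at most two parents, its class node has no children, and both labels occur in $S$. Every $\Theta$ has $\mathrm{CL}(\Theta)\le q$, and $q=1$ if every requirement has $p=1$. Furthermore:*

*(a) Parameters for $H$ that meet the specification exactly, and make no node almost surely constant, extend to a $\Theta$ with $\mathrm{CL}(\Theta)=q$.*

*(b) If $0<\eta\le1$ and $\mathrm{CL}(\Theta)\ge(1-\eta^2/\kappa^2)\,q$, then the restriction of $\Theta$ to $H$ meets the specification within $\eta$.* ∎

The second tool widens a small gap in the score to almost the whole interval $[0,\ln 2]$.

**Proposition 4** *Let $(G,S)$ have a childless binary class node, with both labels occurring in $S$, and let $\mu,\epsilon\in(0,1)$. In time polynomial in $N$, $1/\mu$ and $1/\epsilon$, one can build an input $(G',S')$ in which $G'$ consists of disjoint copies of $G$ and additional binary nodes with two parents each, such that:*

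*(a) If $(G,S)$ has a perfect fit, so does $(G',S')$.*

*(b) If $\Theta'$ scores below $\ln2-\epsilon$ on $S'$, then its restriction to some copy of $G$ has $\mathrm{CL}\ge1-\mu$ on $S$, possibly after exchanging the two labels in that copy's class table.* ∎

The third tool is needed for the upper bounds. The infimum may be approached only as some entries tend to zero, at widely different rates, so we must show that near-optimal parameters have short descriptions.

**Proposition 5** *Let $\epsilon\in(0,1]$.*

*(a) Every input has rational softmax parameters, of total length polynomial in $N$ and $\log(1/\epsilon)$, whose score is at most $\mathrm{opt}+\epsilon$.*

*(b) The score of given rational softmax parameters can be computed within $\epsilon$, using a $\#\mathrm P$ oracle, in time polynomial in their length, $N$ and $\log(1/\epsilon)$. A $\Sigma_2^p$ oracle suffices if the time may be polynomial in $1/\epsilon$.* ∎

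## 4 Settings with Easy Inference

The reductions behind Theorem 1 use sums over many unobserved nodes. We next consider two settings in which every posterior has a short closed form.

### 4.1 NaïveBayes — Incomplete Data

In a NaïveBayes structure, the class is a root and is the only parent of each attribute.

**Theorem 6** *EXACT is $\exists\mathbb R$-complete for NaïveBayes structures. It remains hard with three classes and binary attributes, and under the promise of Theorem 1(a).* ∎

The reduction obtains multiplication from the product form of the posterior, and addition from the fact that each CPtable row sums to one.

### 4.2 Arbitrary Structures — Complete Data

Greiner and Zhou asked whether complete data make the task easy [GZ01, Section 7.1]. The next theorem identifies the complexity of the exact task in that case.

**Theorem 7** *EXACT is $\exists\mathbb R$-complete for complete samples. It remains hard for polytrees with at most two parents per node, three classes and binary attributes, and under the promise of Theorem 1(a).* ∎

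## 5 Discussion

**Summary:** The results give the following classification.

| Setting | Question | Complete for |
|---|---|---|
| General | Reach a given score exactly | $\exists\mathbb R^\Sigma$ |
| General | Approximate opt, with $\epsilon$ in binary | $\mathrm{NP}^{\mathrm{PP}}$ |
| General | Score 0, or at least $\ln2-N^{-\alpha}$ | $\Sigma_2^p$ |
| NaïveBayes, incomplete data | Reach a given score exactly | $\exists\mathbb R$ |
| Complete data | Reach a given score exactly | $\exists\mathbb R$ |

Thus the first three problems have no polynomial-time encoding into SAT or integer linear programming unless the polynomial hierarchy collapses. The last two have none unless $\mathrm{NP}=\exists\mathbb R$.

**Why the Task Is Hard:** Real-valued parameters supply existential quantifiers over the reals, and missing values supply exponentially long sums. Conditioning makes the score sensitive to exponentially rare events, which is why a universal quantifier survives the coarse precision of Theorem 1(c).

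**Sharpness:** The constant $\ln2$ cannot be increased, because uniform tables achieve it. Also, Theorem 1(b) needs its high precision. By Proposition 5, APPROX lies in $\Sigma_3^p$ when $1/\epsilon$ is polynomially bounded, so that case is not $\mathrm{NP}^{\mathrm{PP}}$-hard unless the hierarchy collapses.

## 6 Related Results

The closest earlier result is the NP-hardness theorem of [GZ01], which also appears in the journal treatment [GSSZ05]. Its proof uses partial instances to rule out the assignments that falsify a clause. Proposition 3 develops that use of partial instances into control over every gate of a formula. For a different objective, the squared error on labeled queries, [GGS97, Theorem 6] shows NP-hardness of approximation within a small additive constant.

On the positive side, [WGR+03, RWG+05] give a graphical condition under which complete-data training is equivalent to logistic regression. It covers NaïveBayes and tree-augmented NaïveBayes, and they show that non-global local optima can occur without it. Theorems 6 and 7 show what happens when either the completeness of the data or the graphical condition is dropped.

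Kwisthout and van der Gaag [KG08] proved that *tuning* selected parameters of a net is $\mathrm{NP}^{\mathrm{PP}}$-complete. Like them, we reduce from E-MAJSAT [LGM98] and represent formulas by nodes, in the manner of [Coo90]. Their gate tables are part of the input, whereas ours must be forced by the sample.

Bläser, Dörfler, Liśkiewicz and van der Zander [BDLZ24] introduced $\exists\mathbb R^\Sigma$ and proved a small-model satisfiability problem of probabilistic logic complete for it. In [BDLZ25] they study satisfiability over a prescribed graph, obtaining $\exists\mathbb R$-hardness among other results. Those languages allow arbitrary comparisons between probabilities of formulas, which a labeled sample does not directly offer. Training neural networks is $\exists\mathbb R$-complete [AKM21], by a reduction from the same problem of [AAM22] that we use in Section 4.

Several ingredients of our proofs are borrowed. Rescaling real solutions by repeated squaring is standard, and is used with summation operators in [BDLZ24]. Our arithmetic on biases parallels the closure properties of GapP [FFK94]. Proposition 4 combines the idea of the XOR lemma [Yao82] with derandomized squaring [RV05]. What we add there is an analysis that holds when the learner chooses the combining tables.

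## 7 Conclusions

### 7.1 Future Work

1. For general thresholds and polynomially bounded $1/\epsilon$, we place APPROX only between $\Sigma_2^p$ and $\Sigma_3^p$.
2. The addition gadget in Section 4 uses three classes. We do not determine the exact complexity of those two settings with two classes.
3. Theorem 1(c) concerns the conditional likelihood score. It would be interesting to prove a similar gap for 0/1 error.

### 7.2 Contributions

Discriminant parameter learning was known to be NP-hard. We have shown that its exact, high-precision and weak forms are complete for $\exists\mathbb R^\Sigma$, $\mathrm{NP}^{\mathrm{PP}}$ and $\Sigma_2^p$ respectively, the last with an asymptotically optimal gap. Restricting to NaïveBayes, or to complete data, makes the exact form $\exists\mathbb R$-complete.

## A Proofs

**Proof of Theorem 1:** We use Propositions 3–5, which are proved independently below.

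***Upper bounds.*** For (a), take one real variable per CPtable entry and encode node values by bits. The probability of a full assignment is the product, over the nodes, of $\sum_{r,\mathbf f}\theta_{r|\mathbf f}I_{r,\mathbf f}$. Here $I_{r,\mathbf f}$ is a product of factors $u$ or $1-u$ indicating that the node and its parents have the codes of $r$ and $\mathbf f$. Unused codes receive probability 0. Summing over the bits of the unobserved nodes expresses $P_\Theta(\mathbf e)$ and $P_\Theta(\mathbf e,c)$ as $\Sigma$-terms of polynomial size. We assert that each row is a distribution, that each $P_\Theta(\mathbf e)>0$, and that

$$\prod_{S}P_\Theta(\mathbf e,c)\ \ge\ q\prod_SP_\Theta(\mathbf e),\tag{1}$$

with the denominator of $q$ cleared.

For (b), guess softmax parameters of the length that Proposition 5(a) gives for $\epsilon/4$. Estimate their score within $\epsilon/8$, and accept if the estimate is below $t+\epsilon/2$. This puts APPROX in $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$.

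For (c), guess a nonempty set of allowed entries in each row. Call a full assignment allowed if it uses only allowed entries. For each $\langle\mathbf e,c\rangle\in S$, guess an allowed extension of $\mathbf e$, and check universally that all allowed extensions of $\mathbf e$ have label $c$. The support of a perfect fit passes this check. Conversely, if the check passes, any parameters with that support are a perfect fit.

***A common setting for hardness in (a) and (b).*** Let $H$ consist of a root $O$ and its children. Every requirement will have the form $P(\varphi\mid O=1)=\frac12$, where $\varphi$ is a formula in the children. Given $O=1$, the children are independent, and their probabilities form an arbitrary point $z$ of the closed unit cube. Every $z$ can be realized with no constant node: make $O$ fair, and make the children fair when $O=0$.

Write $\mathrm{bias}(\varphi)=1-2P(\varphi\mid O=1)$, so that each requirement says that some bias is zero. A *coin* is a child $R$ for which we include the requirement $\mathrm{bias}(R)=0$. Let

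$$\mathrm{mix}(\varphi,\psi)=(R\wedge\varphi)\vee(\neg R\wedge\psi),$$

where $R$ is a fresh coin. When the coins are fair, mix averages biases. Negation changes the sign of a bias, and $\oplus$ multiplies the biases of independent formulas.

***Hardness in (a).*** We start from an existential sentence with $\Sigma$-terms.

*Step 1: one equation.* Rewrite its body as an $\wedge,\vee$ combination of atoms $t\ge0$ and $t>0$. Give each subformula a new variable $v$, with the defining equation

- $v=t-w^2$ for $t\ge0$, or $v=tw^2-1$ for $t>0$, where $w$ is fresh;
- $v=v_1^2+v_2^2$ for a conjunction, or $v=v_1v_2$ for a disjunction.

By induction, $v$ can be made zero exactly when its subformula is true. Add the equation $v=0$ for the whole body, move everything to the left-hand sides, and sum their squares. This gives a $\Sigma$-term $Q(x)$, of polynomial size $L$, that has a real zero exactly when the sentence is true.

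*Step 2: bounded solutions.* By induction on terms, $Q$ expands to an integer polynomial of degree at most $L$ whose coefficients have absolute values summing to at most $2^L$. We use the following bound [GV88; see BDLZ24, Theorem 7]. If an integer polynomial in $n$ variables, of degree at most $d$ (where $d\ge2$) and with $b$-bit coefficients, has a real zero, then it has one of norm at most $2^{b\,d^{O(n)}}$. So for a suitable $K$ polynomial in $L$, if $Q$ has a zero then it has one of norm at most $2^{2^K}$.

Homogenize $Q$ with a new variable $r$. Constants and summation indices have formal degree 0 and real variables have degree 1. At each $+$ or $-$, multiply the operand of lower degree by the missing power of $r$. This gives a $\Sigma$-term $Q^h$ of size $O(L^2)$ with $Q^h(r,x)=r^DQ(x/r)$ for $r\ne0$, where $D$ is the formal degree. Consider the system

$$r_0+r_0-1=0,\qquad r_{i+1}-r_i^2=0\quad(0\le i<K),\qquad Q^h(r_K,x)=0.\tag{2}$$

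It forces $r_K=2^{-2^K}$. If the sentence is true, (2) has a solution with all coordinates in $[-1,1]$. Otherwise it has no real solution.

*Step 3: terms as biases.* Give every *occurrence* of a real variable in (2) its own child of $O$, whose bias represents its value. For any two children $Z,Z'$ that represent the same variable, require $\mathrm{bias}(\mathrm{mix}(Z,\neg Z'))=0$. Give every summation operator its own coin $U$, which represents its index $u$.

For each subterm $t$ we build a formula $\varphi_t$ and an integer $a(t)\ge0$. The invariant is that, when the requirements so far hold, the bias of $\varphi_t$ conditional on the coins of the free indices of $t$ equals $2^{-a(t)}t$. Below, $R$ and $R'$ always denote fresh coins.

- For an occurrence of a real variable use its node. For $0$ use $R$, for $1$ use $R\wedge\neg R$, and for an index $u$ use $\neg U\wedge R$. In these cases $a=0$.
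- For $t_1t_2$ use $\varphi_{t_1}\oplus\varphi_{t_2}$, with $a=a(t_1)+a(t_2)$. The operands share only coins of free indices, so they are conditionally independent.
- For $t_1\pm t_2$, first equalize the two exponents. Taking $\oplus$ with $R\wedge R'$, which has bias $\frac12$, raises an exponent by one. Negate the second formula in the case of subtraction, then apply mix. The common exponent increases by one.
- For $\sum_ut$ keep $\varphi_t$, with $a=a(t)+1$. The coin $U$ is now averaged over.

Each $a(t)$ is at most the size of $t$, so all the formulas have polynomial size. Finally, require $\mathrm{bias}(\varphi_t)=0$ for each equation $t=0$ of (2), and apply Proposition 3.

If the sentence is true, the specification can be met exactly, so $q$ is attained. Conversely, suppose $\sup\mathrm{CL}=q$. Then for every $\eta>0$ some $z$ meets the specification within $\eta$. By compactness and continuity, some $z$ meets it exactly. The corresponding biases solve (2), so the sentence is true.

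***Hardness in (b).*** E-MAJSAT asks, for a Boolean formula $\chi(x,y)$ with $y\in\{0,1\}^n$ and $n\ge1$, whether some $x$ makes $\chi$ true for more than half of the $y$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [LGM98].

Take unconstrained children $X_i$ and $W$, and coins $Y_1,\dots,Y_n$. The formula $\psi=Y_1\vee(\neg Y_1\wedge\dots\wedge\neg Y_n)$ has probability $\frac12+2^{-n}$ under fair coins. Require

$$P\big(\mathrm{mix}(\chi(X,Y)\wedge W,\ \neg\psi)\mid O=1\big)=\tfrac12,\tag{3}$$

and apply Proposition 3.

In a yes-instance, let $X$ equal a suitable $x$ when $O=1$. Choose the probability of $W$ so that $\chi\wedge W$ has the same probability as $\psi$. Then (3) holds, so $\mathrm{opt}=t^*:=-(\ln q)/|S|$.

In a no-instance, the left side of (3) is at most $\frac12-2^{-n-1}$ whenever the $n+1$ coins are fair. Moving each coin's probability by at most $\eta$ changes it by at most $(n+1)\eta$. Hence the specification cannot be met within $\eta=2^{-n-2}/(n+2)$. With $\mu=\eta^2/\kappa^2$, every $\Theta$ then has $\mathrm{CL}(\Theta)<(1-\mu)q$, so $\mathrm{opt}\ge t^*+\mu/|S|$.

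The reduction outputs $\epsilon=\mu/(2|S|)$ and a rational $t\in[t^*,t^*+\epsilon]$. Both can be computed in polynomial time.

***Hardness in (c).*** For a 3-CNF formula $\chi(x,y)$, call $x$ a *witness* if $\chi(x,\cdot)$ is unsatisfiable. Deciding whether a witness exists is $\Sigma_2^p$-complete [Sto76]. We may assume that each clause is nonempty and repeats no variable.

The structure $H$ has roots $O,B,Y_1,\dots,Y_n$, and two children $X_i,X_i'$ of $O$ for each $x_i$. Write $Y\oplus b$ for $Y$ with the bit $b$ added modulo 2 to every coordinate. For each $b\in\{0,1\}$, add the following *logic nodes*.

- For each $i$, a node $U_{i,b}$ with parents $B,Y_i$ and intended value $[B\ne b\text{ or }Y_i=b]$.
- For each clause $j$, a chain with one node per literal. The first node has $B$ as a parent, each later node has its predecessor as a parent, and the other parent is the variable of the literal. The nodes are intended to accumulate the disjunction of $[B=b]$ with the literals evaluated at $(X,Y\oplus b)$. The last node $K_{j,b}$ thus has intended value $[B=b\text{ or clause }j\text{ holds at }(X,Y\oplus b)]$.

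Let $\mathbf e_b$ assign 1 to all $U_{i,b}$ and all $K_{j,b}$. We require each of the following with conditional probability 1:

1. each logic node has its intended value, given each assignment to its parents;
2. $X_i=X_i'$, given $O=1$;
3. $Y_i=b$, given $B=b$ and $U_{i,b}=1$;
4. $B=b$, given $O=1$ and $\mathbf e_b$.

Suppose $x$ is a witness. Make the roots fair and give the logic nodes their intended values. Let $X=X'=x$ when $O=1$, and let these nodes be fair when $O=0$. Every assignment to $(B,X,Y)$ is possible, and the two parents of a logic node are nonconstant functions of disjoint sets of these variables. So no node is constant, and all the evidence in requirement 1 is possible. The evidence in requirements 2–4 holds when $O=1$, $B=b$ and $Y=(b,\dots,b)$. Requirements 1–3 are then immediate. Requirement 4 holds because $B\neq b$ would force $\chi(x,Y\oplus b)$ to be true.

For the converse, let $w$ be the number of nodes of $H$, and let $\eta=1/(4w)$. *Decode* parameters for $H$ by setting $x_i=1$ exactly when $P(X_i=1\mid O=1)\ge\frac12$.

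*Claim: parameters that meet the specification within $\eta$ decode to a witness.*

Condition throughout on $O=1$, which does not affect the joint distribution of $B$, $Y$ and the $U_{i,b}$. If $X_i$ and $X_i'$ equal 1 with probabilities $z$ and $z'$, requirement 2 gives

$$\min(z,1-z)\le z(1-z')+(1-z)z'\le\eta.$$

So $P(X_i=x_i)\ge1-\eta$. Let $\pi$ be the distribution of $(B,Y)$, which is a product distribution, and put

$$g_b=P(B=b,\ \mathbf e_b),\qquad h_b=P(B\ne b,\ \mathbf e_b).$$

Requirement 3 gives $(1-\eta)P(U_{i,b}=1\mid B=b)\le P(Y_i=b)$. For fixed $b$, the nodes $U_{i,b}$ are independent given $B$. Hence

$$g_b\le(1-\eta)^{-w}\,\pi(b,\dots,b).\tag{4}$$

Suppose that $\chi(x,y)$ is true for some $y$, and let $v=(1,y)$. The event defining $h_b$ occurs whenever $X=x$, $(B,Y)=v\oplus b$, and all logic nodes take their intended values. By requirement 1,

$$h_b\ge(1-\eta)^{w}\,\pi(v\oplus b).\tag{5}$$

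Since $\pi$ is a product distribution, $\pi(v)\,\pi(v\oplus1)=\pi(0,\dots,0)\,\pi(1,\dots,1)$. So (4) and (5) give $h_0h_1\ge(1-\eta)^{4w}g_0g_1$. Requirement 4 gives $g_b>0$ and $h_b\le g_b\,\eta/(1-\eta)$. Therefore

$$\frac13\ \ge\ \frac{\eta}{1-\eta}\ \ge\ (1-\eta)^{2w}\ \ge\ 1-2w\eta\ =\ \frac12,$$

a contradiction. This proves the claim.

Apply Proposition 3, which gives $q=1$. Then apply Proposition 4 with $\mu=\eta^2/\kappa^2$ and $\epsilon=1/L$, where $L\ge2$ is the length of $\chi$. The final input has size $N\le L^{a}$ for an absolute constant $a$, and can be made large by padding $\chi$. Taking $\alpha=1/a$ gives $N^{-\alpha}\ge\epsilon$.

If a witness exists, the final input has a perfect fit. If any parameters score below $\ln2-N^{-\alpha}$, then Proposition 4(b), Proposition 3(b) and the claim show that some copy of $H$ decodes to a witness. Exchanging labels in a class table does not affect that copy of $H$. ∎

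**Proof of Corollary 2:** Run the learner, for its allotted time, on the input just constructed, and decode every copy of $H$. If a witness exists, it follows from the proof above that one of these polynomially many candidates is a witness. Each candidate can be checked with one SAT query. So a learner with a SAT oracle gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$.

Now suppose the learner needs no oracle. Given a SAT instance $\psi(x)$, use auxiliary gate variables $y$ to build a 3-CNF formula $\chi(x,y)$ that is satisfiable in $y$ exactly when $\psi(x)$ is false. The witnesses are the satisfying assignments of $\psi$, so the candidates can be checked directly. Hence $\mathrm P=\mathrm{NP}$. ∎

**Proof of Proposition 3:** Let the requirements be $P(\varphi_j\mid\mathbf e_j)=p_j$. Add a root $T_j$ for each, and write $\Phi=\bigvee_j(T_j\wedge\varphi_j)$ as a binary tree. Replace each leaf $\ell$, a literal on some node $Z$, by a *leaf gate* $Z\oplus F_\ell$, where $F_\ell$ is a fresh root. Let $f^*$ set $F_\ell=1$ exactly for the negated literals, so that $F=f^*$ recovers $\Phi$. Make every gate a node whose parents are its two inputs. The output gate is the class $C$. Let $s$ be the number of gates, and let $\kappa=2s+1$.

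The descendants of a gate $g$ form a single path to $C$. Each of these descendants has one parent that is neither $g$ nor a descendant of $g$, and this parent is a gate. Let $\sigma_g$ give each such parent its *neutral* value: 1 if it feeds $\wedge$, and 0 if it feeds $\vee$ or $\oplus$. The sample has two kinds of instances.

- *Gate tests.* For every gate $g$ and every $(a,b)\in\{0,1\}^2$, the evidence consists of $\sigma_g$ and the values $(a,b)$ for the parents of $g$. The label is $g(a,b)$.
- *Requirement tests.* For every $j$, the evidence consists of $\mathbf e_j$, $F=f^*$, $T_j=1$, and $T_i=0$ for $i\ne j$. It appears once with label 1 and, if $p_j=\frac12$, once more with label 0.

Let $q=4^{-m}$, where $m$ requirements have $p_j=\frac12$. A pair of instances with opposite labels contributes a factor $p(1-p)\le\frac14$ to CL, and every other instance contributes at most 1. So $\mathrm{CL}\le q$.

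(a) Make the new roots fair and the gates deterministic. The gates observed in a gate test head pairwise disjoint subtrees. Whatever values $H$ and $T$ take, the roots $F_\ell$ can set the leaf gates arbitrarily, and hence can give these subtrees any outputs. If $g$ is a leaf gate, the test also observes its own $F_\ell$, which lies in none of the subtrees, and one node $Z$, which is not constant. So the evidence has positive probability. The neutral values pass $g(a,b)$ unchanged to $C$. In the $j$th requirement test the evidence is also possible, and $C$ equals $\varphi_j$. Thus $\mathrm{CL}=q$.

(b) Put $\delta=\eta/\kappa$. The ratio $\mathrm{CL}/q$ is a product of factors in $[0,1]$, so each factor is at least $1-\delta^2$. Using $4p(1-p)=1-4(p-\frac12)^2$ for the pairs, we see that in every test $P(C=1\mid\text{evidence})$ is defined and lies within $\delta$ of its target.

Fix a gate $g$. The set of nodes other than $g$ and its descendants is closed under taking parents. A test of $g$ observes only nodes of this set, and observes all those that are parents of $g$ or of its descendants. Given the evidence, the path from $g$ to $C$ is therefore a Markov chain whose transitions are CPtable entries.

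Let $\rho(v)$ be the probability that this chain ends in $C=1$ when started from $g=v$. If $g=C$, then $\rho(v)=v$. Otherwise, $\rho(v)$ is the posterior in the test of the child of $g$ in which $g=v$ and the other parent is neutral. That test has label $v$. In both cases $|\rho(v)-v|\le\delta$.

Let $\theta=\theta_{g=1|a,b}$. The posterior in the corresponding test of $g$ is $\theta\rho(1)+(1-\theta)\rho(0)$. This is within $\delta$ of $\theta$ and within $\delta$ of $g(a,b)$. Hence $|\theta-g(a,b)|\le2\delta$.

By a union bound, given any values of the non-gate nodes, all gates compute correctly with probability at least $1-2s\delta$. A requirement test observes only non-gate nodes, and the new roots are independent of $H$. Its posterior is therefore within $2s\delta$ of $P(\varphi_j\mid\mathbf e_j)$. So the latter is within $(2s+1)\delta=\eta$ of $p_j$. ∎

**Proof of Proposition 4:** Write the labels as $\pm1$. For parameters that give all the evidence in a sample positive probability, define the *correlation* to be the sample average of

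$$c\,\mathbb E[C\mid\mathbf e]=2P(c\mid\mathbf e)-1.$$

Repeat instances of $S$ so that each label occurs $m$ times, where $m$ is the square of the product of the two original label counts. If the correlation on this sample is at least $b_0=1-\mu/m$, then the errors $1-P(c\mid\mathbf e)$ sum to at most $\mu$, so $\mathrm{CL}\ge1-\mu$ on $S$. Exchanging the labels in the class table negates the correlation. It therefore suffices to find a copy whose correlation exceeds $b_0$ in absolute value.

*Expanders.* On every square number of vertices there is an explicit 8-regular multigraph whose normalized adjacency matrix has norm at most $5\sqrt2/8<1$ on vectors of mean zero [HLW06, Theorem 8.2]. For any $\lambda\in(0,\frac12]$, a suitable odd power has norm at most $\lambda$ on those vectors and degree $d=\lambda^{-O(1)}$. Since the power is odd, $2d$ is a square.

*One round.* Suppose the current sample consists of $\langle\mathbf e_{c,i},c\rangle$ for $c=\pm1$ and $1\le i\le m$, with $m$ a square. Take two disjoint copies of the current structure, and add a new class node $C$ whose parents are the old class nodes $C_1,C_2$. For each of the $md$ directed edges $(i,j)$ of the expander and each $c,c'=\pm1$, include an instance with evidence $\mathbf e_{c,i}$ in the first copy, evidence $\mathbf e_{c',j}$ in the second, and label $cc'$. Each label now occurs $2md$ times, again a square. Setting $C=C_1C_2$ preserves a perfect fit, which proves (a).

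Now take any parameters under which all the new evidence is possible, and let $r_1,r_2$ be the correlations of the two copies. The new table has the form

$$\mathbb E[C\mid C_1,C_2]=a_0+a_1C_1+a_2C_2+a_{12}C_1C_2,\qquad|a_{12}|\le1.$$

The nodes $C_1,C_2$ are independent given the evidence. Multiplying the posterior mean of $C$ by $cc'$ and averaging over $c,c'$ cancels the first three terms. What remains is $a_{12}u_iv_j$, where

$$u_i=\tfrac12\big(\mathbb E[C_1\mid\mathbf e_{1,i}]-\mathbb E[C_1\mid\mathbf e_{-1,i}]\big)$$

and $v_j$ is defined likewise. The vectors $u,v$ have entries in $[-1,1]$ and means $r_1,r_2$. Splitting off their means shows that the new correlation $r$ satisfies

$$|r|\ \le\ |r_1r_2|+\lambda\sqrt{(1-r_1^2)(1-r_2^2)}\ \le\ \lambda+(1-\lambda)|r_1r_2|.\tag{6}$$

*Iteration.* By (6), one round turns a bound $b$ on the absolute correlations of the two copies into the bound $b'=\lambda+(1-\lambda)b^2$.

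First use $\lambda=\frac1{16}$. While $b\ge\frac14$, we have $1-b'=\frac{15}{16}(1+b)(1-b)\ge\frac{75}{64}(1-b)$. Once $b\le\frac14$, it stays there. So $O(\log(1/(1-b_0)))$ rounds bring $b_0$ down to $\frac14$, and each multiplies the size by at most a constant.

Next use $\lambda=b^2$, which replaces $b$ by at most $2b^2$. After $j$ such rounds the bound is $2^{-2^j-1}$, and the size has grown by a further factor $2^{O(2^j)}$. Stop as soon as this bound is at most $\epsilon$. The total size is polynomial in $N$, $1/\mu$ and $1/\epsilon$.

Finally, let $\Theta'$ score below $\ln2-\epsilon$. Its score is finite, so all evidence at all levels has positive probability. If $r$ is its correlation, Jensen's inequality gives

$$\mathrm{LCL}(\Theta')\ge-\ln\frac{1+r}2\ge\ln2-r.$$

Hence $r>\epsilon$, and some copy of $G$ must have absolute correlation greater than $b_0$. ∎

**Proof of Proposition 5:** Let $G$ have $n$ nodes and $M$ full assignments. We may assume that $\epsilon$ is a power of $\frac12$.

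(a) Choose a strictly positive $\Theta$ with score at most $\min(\ln k,\ \mathrm{opt}+\epsilon/2)$. Every instance then has $P_\Theta(c\mid\mathbf e)\ge k^{-|S|}$. Let $\gamma$ be the vector of logarithms of the entries of $\Theta$. For a full assignment $w$ we have $\ln P_\Theta(w)=\ell_w(\gamma)$, where the linear form $\ell_w$ is a sum of $n$ coordinates. Let $\mathcal L$ contain all the $\ell_w$, all the coordinate forms, and the zero form. Put

$$\rho=\frac{\epsilon\,k^{-|S|}}{32n},\qquad\delta=\frac\rho4,\qquad\tau=\lceil\ln(2M/\rho)\rceil.$$

For every difference $d$ of two forms in $\mathcal L$, constrain an unknown vector $\beta$ as follows:

- if $d(\gamma)>\tau$, require $d(\beta)\ge\tau$;
- if $d(\gamma)<-\tau$, require $d(\beta)\le-\tau$;
- otherwise require $j\delta\le d(\beta)\le(j+1)\delta$, where $j=\lfloor d(\gamma)/\delta\rfloor$.

The vector $\gamma$ satisfies this system. A feasible system of rational linear inequalities has a rational solution whose length is polynomial in the dimension and the length of the longest inequality, however many inequalities there are [Sch86, Theorem 10.2]. Let $\beta$ be such a solution. Whenever $d(\gamma)\le0$, the constraints imply

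$$|e^{d(\beta)}-e^{d(\gamma)}|\le2\delta\,e^{d(\gamma)}+e^{-\tau}.\tag{7}$$

Applying (7) to the coordinates shows that every row sum $\sum_re^{\beta_{r|\mathbf f}}$ is within $2\delta+Me^{-\tau}\le\rho$ of 1.

Fix an instance $\langle\mathbf e,c\rangle$, and let $w_0$ be a most probable full extension of $\mathbf e$ under $\Theta$. For each full extension $w$, put $v_w=e^{(\ell_w-\ell_{w_0})(\gamma)}$ and $v'_w=e^{(\ell_w-\ell_{w_0})(\beta)}$. Since $\sum_wv_w\ge1$, (7) gives $\sum_w|v_w-v_w'|\le\rho\sum_wv_w$. So the fractions of the total weight that $v$ and $v'$ place on label $c$ differ by at most $2\rho$.

Passing to the softmax net divides each $v_w'$ by $n$ row sums. This changes the fraction by a factor of at most $((1+\rho)/(1-\rho))^n\le1+6n\rho$. The new posterior is therefore within $8n\rho\le(\epsilon/4)P_\Theta(c\mid\mathbf e)$ of the old one. The score increases by at most $-\ln(1-\epsilon/4)\le\epsilon/2$.

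(b) It suffices to estimate $\ln P(\mathbf z)$ within $\epsilon/2$ for any partial assignment $\mathbf z$. After subtracting from each row of $\beta$ its maximum, we can compute every $\ln\theta_{r|\mathbf f}$ within $\epsilon/(16n)$, as a dyadic rational, in polynomial time. Let $a(w)$ be the resulting estimate of $\ln P(w)$. Find its maximum $a^*$ over the extensions of $\mathbf z$ by binary search with NP queries.

The sum of $e^{a(w)-a^*}$ over these extensions is at least 1, and its terms lie in $[0,1]$. Approximate each term within $2^{-b}$ by a nonnegative multiple of $2^{-b}$, where $b=\lceil\log_2(32M/\epsilon)\rceil$. This changes the logarithm of the sum by at most $\epsilon/16$. The new sum is $2^{-b}$ times a $\#\mathrm P$ function.

A $\#\mathrm P$ oracle evaluates this function exactly. With a $\Sigma_2^p$ oracle, any $\#\mathrm P$ function can be approximated within a factor $1+\epsilon/8$ in time polynomial in its input length and $1/\epsilon$ [Sto85]. In either case, compute the logarithm of the sum within $\epsilon/8$ and add $a^*$. ∎

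**Proof of Theorem 6:** In a NaïveBayes net the unobserved attributes sum out, so $P_\Theta(\mathbf e,c)$ is a monomial and $P_\Theta(\mathbf e)$ is a sum of $k$ monomials. The sentence built around (1) then needs no summation operator. This proves membership.

For hardness, we use the $\exists\mathbb R$-complete problem ETR-INV [AAM22]. It asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

We first remove the range condition. For each variable $x$, add

$$xx'=1,\qquad x+\tfrac32=w+\tfrac1w,\qquad x'+\tfrac32=w'+\tfrac1{w'},$$

written in the three permitted forms using fresh variables. Every positive solution now has its original variables in $[\frac12,2]$. Every solution of the original problem extends to one with all values in $(\frac14,4)$. Also replace any equation $xx=1$ by $x=1$.

Let the classes be $0,1,2$. For a binary attribute, write $A$ for the evidence $A=1$ and $\neg A$ for $A=0$. For evidence $\mathbf e$ and a literal $l$, put

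$$\omega(\mathbf e)=\left(\frac{P(1\mid\mathbf e)}{P(0\mid\mathbf e)},\frac{P(2\mid\mathbf e)}{P(0\mid\mathbf e)}\right),\qquad\lambda(l)=\left(\frac{\theta_{l|1}}{\theta_{l|0}},\frac{\theta_{l|2}}{\theta_{l|0}}\right).$$

With coordinatewise products, $\omega(\mathbf e)=\omega(\emptyset)\prod_{l\in\mathbf e}\lambda(l)$. The normalization of the table of $A$ says that

$$s\,\lambda(A)+(1-s)\,\lambda(\neg A)=(1,1),\qquad\text{where }s=\theta_{A|0}.\tag{8}$$

Conversely, any positive vectors satisfying (8) with $s\in(0,1)$ come from a table. In particular, any positive $\lambda(A)$ can be realized by taking $s$ small.

A *test* with evidence $\mathbf e$ and target $(r_1,r_2)$ puts $\mathbf e$ in the sample with the labels $0,1,2$ in the proportion $1:r_1:r_2$. Use attributes $A_x,A_x',R_x$ for each variable $x$, a fresh attribute $D$ for each addition, and the following tests.

| Included for | Evidence | Target |
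|---|---|---|
| the whole system | $\emptyset$ | $(1,1)$ |
| each variable $x$ | $A_x,\ A_x'$ | $(1,1)$ |
| each variable $x$ | $A_x,\ R_x$ | $(\frac14,1)$ |
| each variable $x$ | $A_x,\ \neg R_x$ | $(4,1)$ |
| $x=1$ | $A_x$ | $(1,1)$ |
| $xy=1$ | $A_x,\ A_y$ | $(1,1)$ |
| $x+y=z$ | $D,\ A_z,\ A_x'$ | $(2,\frac12)$ |
| $x+y=z$ | $\neg D,\ A_z,\ A_y'$ | $(2,\frac32)$ |

Each test needs only a bounded number of instances. By Gibbs' inequality, its factor in CL is maximized, over all posteriors, exactly when $\omega(\mathbf e)$ equals the target. Let $q$ be the product of these maxima, a rational of polynomial length. Then $\mathrm{CL}\le q$, with equality exactly when all targets are met. Moreover, if $\mathrm{CL}\to q$ along a sequence of parameters, then every $\omega(\mathbf e)$ tends to its target.

Given a solution in $(\frac14,4)$, take a uniform class prior and set

$$\lambda(A_x)=(x,1),\quad\lambda(A_x')=(\tfrac1x,1),\quad\lambda(R_x)=(\tfrac1{4x},1),\quad\lambda(\neg R_x)=(\tfrac4x,1),$$

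$$\lambda(D)=(\tfrac{2x}z,\tfrac12),\quad\lambda(\neg D)=(\tfrac{2y}z,\tfrac32).$$

Equation (8) holds for $R_x$ with the $s\in(0,1)$ that solves $s/4+4(1-s)=x$. It holds for $D$ with $s=\frac12$. All targets are met, so $q$ is attained.

Conversely, suppose $\mathrm{CL}\to q$ along a sequence. We may assume that $\mathrm{CL}>0$ throughout, so all entries used by the tests are positive. Pass to a subsequence on which every $s$ in (8) converges. The first test gives $\omega(\emptyset)\to(1,1)$.

Multiply (8) for $R_x$ by $\lambda(A_x)$. The two tests involving $R_x$ then show that $\lambda(A_x)$ converges to a convex combination of $(\frac14,1)$ and $(4,1)$. Call the limit $(x,1)$. This assigns a positive value to each variable, and the test on $A_x,A_x'$ gives $\lambda(A_x')\to(1/x,1)$.

The tests for $x=1$ and $xy=1$ show that these equations hold. For an addition, the tests give $\lambda(D)\to(2x/z,\frac12)$ and $\lambda(\neg D)\to(2y/z,\frac32)$. In the limit, the second coordinate of (8) forces $s=\frac12$, and the first then gives $x+y=z$. So the system has a positive solution. ∎

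**Proof of Theorem 7:** For a complete instance, $P_\Theta(\mathbf e,c)$ is a monomial, so membership follows as in Theorem 6.

For hardness, take the preceding construction and give every attribute $A$ a second parent $M_A$, a fresh binary root. The result is a polytree. Complete the evidence $\mathbf e$ of each test as follows. If $\mathbf e$ mentions $A$, keep that value and set $M_A=1$. Otherwise set $M_A=0$ and $A=0$. For each $A$, add one further test with target $(1,1)$. Its evidence is the completion of $\emptyset$, with $A$ changed to 1 and $M_A$ left at 0. Define $q$ as before.

Given a solution, make each $M_A$ fair. Use the earlier table of $A$ when $M_A=1$, and make $A$ fair in every class when $M_A=0$. All targets are met.

Conversely, suppose $\mathrm{CL}\to q$, again with $\mathrm{CL}>0$ throughout. The tables of the roots $M_A$ cancel from all posterior odds. Define $\nu(A)$ and $\nu(\neg A)$ like $\lambda$, using the rows with $M_A=0$. Comparing the new test for $A$ with the completed test for $\emptyset$ gives $\nu(A)/\nu(\neg A)\to(1,1)$. These vectors also satisfy (8), so $\nu(\neg A)\to(1,1)$.

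Now form the NaïveBayes net that consists of the class prior and the rows with $M_A=1$. Its odds on each original test differ from the odds on the completed test by a finite product of vectors $\nu(\neg A)$, and this product tends to $(1,1)$. Its odds therefore tend to all the original targets. The last part of the proof of Theorem 6 then yields a positive solution of the system. ∎
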